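# Pure Equilibria of Local Aggregative Games on Networks with Hubs

Claude

*Autonomous unpublished manuscript*

In a local aggregative game, each player responds to a summary of the actions of its neighbors in a digraph. We show that the accuracy of pure equilibria in these games is governed by the arboricity of the network. Let Δ be the Lipschitz constant, D the maximum out-degree, and α a sparsity index bounded by the arboricity, by D, and by the maximum in-degree. For convex payoffs and arbitrary real-valued aggregators, we prove that a pure ϵ-Nash equilibrium exists with ϵ = O(Δ min{α, √α ln(2D/α)}). Neither the number of players nor the number of actions appears, and on planar networks ϵ = O(Δ) whatever the degrees. We also prove a lower bound of Ω(Δ√α) on every undirected graph, and show that the upper bound has the optimal order both when D = O(α) and when D is unrestricted. Without convexity, games with m actions incur an additional O(Δ√α ln m). The upper bounds follow from a discrete fixed point theorem.

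## 1 Introduction

Games in which no single opponent has much influence on a player tend to have approximate equilibria in pure strategies [1; 2; 3]. The usual argument samples a profile from a mixed equilibrium. In this way, [3] obtained a pure $\Delta\sqrt{8n\ln(2mn)}$-equilibrium for $n$ players, $m$ actions and Lipschitz constant $\Delta$. On a network of maximum in-degree $d$, their argument gives $O(\Delta\sqrt{d\ln(mn)})$.

Garg and Jaakkola [4] introduced local aggregative games. Their main theorem states that convexity in the aggregate improves the error to $10\Delta\sqrt{\ln(8mn)}$ on every connected digraph. This statement needs a correction. Its proof applies Talagrand's inequality with an $\ell^1$ Lipschitz constant where a Euclidean one is required, and the bound fails on dense graphs (see Theorem 2). For the sum aggregator, the repaired proof again gives $O(\Delta\sqrt{d\ln(mn)})$. This leaves two questions: (a) what convexity contributes, and (b) which property of the network determines the error. The maximum degree is an unsatisfactory answer to (b), since a single hub makes it large.

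Other approaches rely on linearity. The Shapley–Folkman lemma handles one additive aggregate shared by all players [3; 5]. Approximate equilibria were linked to the Beck–Fiala conjecture in [6], and that conjecture has since been proved [7], but it concerns sums of vectors. The discrepancy bounds of [8; 9] allow non-additive functions, and lose a logarithmic factor in the number of functions.

In this work, we answer (a) by showing that convexity removes the dependence on $m$ entirely. We answer (b), on every undirected graph and up to a factor $O(\ln(2D/\alpha))$, by showing that the error is $\Delta$ times the square root of the arboricity. In particular, on networks of bounded arboricity the bound stated in [4] can be replaced by $O(\Delta)$.

Our proof uses neither mixed equilibria nor concentration. It deforms a family of matrices that represents the Bott class [10]. Clifford-valued potentials that blow up at a wall come from scalar curvature geometry, notably [11; 12]. The square-root cancellation among anticommuting coordinate changes is the one used by Huang [13], and pairing a swap with a state-dependent projection is borrowed from quantum walks [14].

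## 2 Setting

Let $G=([n],E)$ be a loopless digraph with at least one arc, and let $N(i)=\{j:(j,i)\in E\}$. We write $d$ and $D$ for the maximum in-degree and out-degree. An undirected graph is a digraph whose arcs come in opposite pairs.

In a *network game* on $G$, player $i$ has a finite action set $A_i$ with $|A_i|\le m$, and a payoff $U_i(a_i,a_{N(i)})$. We denote by $\Delta_i$ the largest change in $U_i$ caused by one neighbor changing its action, and put $\Delta\triangleq\max_i\Delta_i$. The *regret* of a player at a pure profile is its largest gain from a unilateral deviation. A profile is an ϵ-PSNE if all regrets are at most ϵ.

The game is a *convex local aggregative game* if
$$U_i(a_i,a_{N(i)})=u_i\big(a_i,f_i(a_{N(i)})\big),$$
where $f_i$ is real-valued, and each $u_i(h,\cdot)$ is convex and continuous on the interval spanned by the values of $f_i$. This includes the model of [4] with real-valued aggregators, as in all the examples there. The $f_i$ may be nonlinear and may differ across players, and $G$ need not be connected.

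**Sparsity index.** Let $\alpha=\alpha(G)$ be the least integer for which there is a partition $E=E^{\rm in}\sqcup E^{\rm out}$ such that every vertex is the head of at most $\alpha$ arcs of $E^{\rm in}$ and the tail of at most $\alpha$ arcs of $E^{\rm out}$.

Clearly $1\le\alpha\le\min\{d,D\}$. Charging each edge of a rooted forest to its lower endpoint shows that $\alpha$ is at most the arboricity of the underlying simple graph, so $\alpha\le3$ for planar networks. If $G$ is undirected, any $s$ vertices span at most $\alpha s$ edges, so its arboricity is at most $2\alpha$.

Section 3 states the bounds on ϵ, and Section 4 introduces the fixed point theorem behind them. Complete proofs are in the Supplementary (Section 5).

## 3 Theoretical foundations

We begin with existence. Define
$$\Lambda(G)\triangleq\min\big\{\alpha,\ \sqrt{\alpha}\,\ln(2D/\alpha)\big\}.$$

**Theorem 1.** There is an absolute constant $C$ such that, for every digraph $G$:

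(a) every convex local aggregative game on $G$ admits a $C\Delta\,\Lambda(G)$-PSNE;

(b) every network game on $G$ admits a $C\Delta\,(\Lambda(G)+\sqrt\alpha\ln m)$-PSNE.

*Proof.* (Sketch.) Each player announces an interval for its aggregate and best responds to that announcement. Convexity lets us choose the intervals so that at most four are nearly correct at any profile. A fixed point theorem then makes all announcements nearly correct at once. □

Since $\Lambda(G)\le2\sqrt D$, part (a) always gives $O(\Delta\sqrt D)$, and it gives much less when the high degrees are confined to hubs. Part (b) with $m=2$ covers the submodular set function payoffs considered in [4].

Neither hypothesis in (a) can be dropped. Proposition 5.1 of [3] gives a game with exponentially many actions in which every pure profile has regret $\Omega(\Delta n)$. Like any game, it can be written with an injective real-valued aggregator. It can also be written with convex payoffs and an aggregator in $\mathbb R^2$, by sending the profiles to distinct points of a circle.

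We next turn to lower bounds. The games below have two actions per player, additive aggregators, payoffs affine in the aggregate, and $\Delta\le2$.

**Theorem 2.** (a) On every undirected graph $G$ there is such a game in which every pure profile gives some player regret at least $\sqrt{\alpha(G)}/1600$.

(b) For all $1\le k\le\ell$, there is such a game on the complete bipartite graph $K_{k,\ell}$ in which every pure profile gives some player regret $\Omega\big(\min\{k,\sqrt{k\ln(2\ell/k)}\}\big)$. Here $k/2\le\alpha\le k$ and $D=\ell$.

*Proof.* (Sketch.) Part (a) places the random zero-sum game of [3] on a dense subgraph. In (b), many observers, like those in [6], detect an imbalance among $k$ hubs, and the hubs are paid to undo it. □

Thus Theorem 1(a) is tight on every undirected graph with $D=O(\alpha)$. The optimal worst-case error is $\Theta(\Delta\alpha)$ in terms of $\alpha$ alone, $\Theta(\Delta\sqrt D)$ in terms of $D$ alone, and $\Theta(\Delta\sqrt n)$ in terms of $n$ alone.

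The method also gives guarantees for individual players. We illustrate this on the local summarization games of [4].

**Corollary 3.** Let $A_i=\{0,1\}$ and $d_i\triangleq|N(i)|\ge k\ge1$ for all $i$. Suppose each payoff is a 1-Lipschitz function of the fraction of neighbors playing 1. Put $\kappa=\max_j\sum_{i:\,j\in N(i)}1/d_i$, so that $1\le\kappa\le D/k$. Then some pure profile gives every player $i$ regret $O(\ln(2\kappa)/\sqrt{d_i})$.

Hence a minimum in-degree of order $\ln^2(2\kappa)/\epsilon^2$ suffices for an ϵ-PSNE, for any number of players. Order $1/\epsilon^2$ is necessary even for bounded $\kappa$ (Section 5.2).

## 4 Label systems

We now isolate the combinatorial structure that the existence proof uses.

**Label system.** A label system on $G$ consists of finite sets $X_i$ and functions $r_{i,h}:\prod_jX_j\to\mathbb Z_{\ge0}$, for $i\in[n]$ and $h\in X_i$, such that:

- $r_{i,h}(x)$ depends only on $x_{N(i)}$, and changes by at most 1 when one coordinate changes;
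- $\min_h r_{i,h}(x)=0$ for all $i$ and $x$.

We think of $r_{i,h}(x)$ as the distance from $x$ to a profile at which $h$ is a correct label for player $i$.

**Budget.** Numbers $b_1,\dots,b_n\ge1$ and $\kappa\ge1$ form a budget for $G$ if some partition $E=E^{\rm in}\sqcup E^{\rm out}$ satisfies
$$|\{j:(j,i)\in E^{\rm in}\}|\le b_i\quad\forall i,\qquad \sum_{i:(j,i)\in E^{\rm out}}\frac1{b_i}\le1\ \text{ and }\ \sum_{i:(j,i)\in E}\frac1{b_i}\le\kappa\quad\forall j.\tag{1}$$

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Fix a label system, a budget and an integer $q\ge1$, and put
$$R_i=\big\lceil C_0\sqrt{b_i}\,\ln(2q\kappa)\big\rceil.$$
Suppose that for all $i$ and $x$, at most $q$ labels $h$ satisfy $r_{i,h}(x)<R_i$. Then some $x$ satisfies $r_{i,x_i}(x)<R_i$ for every $i$.

*Proof.* (Sketch.) We build a topologically nontrivial family of invertible Hermitian matrices over a sphere, and raise a penalty on incorrect labels while keeping the family invertible. The error terms from $E^{\rm in}$ are grouped by their tails and those from $E^{\rm out}$ by their heads, so that large neighborhoods always benefit from square-root cancellation. If no suitable $x$ existed, the penalty would eventually make the family trivial. □

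The next lemma is the only place where convexity enters. For finitely many convex functions $u_h$ on an interval $I$, put $\omega(s,t)=\max_h|u_h(s)-u_h(t)|$. The *oscillation* of a subset of $I$ is its diameter under $\omega$.

**Lemma 5.** Every finite subset of $I$ with oscillation at most $\delta$ is covered by two subintervals, each with oscillation at most $2\delta$.

## Conclusion

Convex local aggregative games have pure approximate equilibria whose error does not depend on the numbers of players and actions, and grows at most logarithmically with the degrees of hubs. One gap remains: when $D/\alpha$ is large but subexponential in $\alpha$, Theorems 1(a) and 2(b) differ by a factor of up to $O(\sqrt{\ln(2D/\alpha)})$. In that range, the sampling bound can still be better on digraphs with $D\gg d$. Our proof gives no efficient algorithm, and its constants are large and not optimized.

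## 5 Supplementary

Section 5.1 derives the existence results from Theorem 4, Section 5.2 proves the lower bounds, and Section 5.3 proves Theorem 4.

### 5.1 Existence of ϵ-PSNE

*Proof of Lemma 5.* Let $s<t$ be the extreme points of the set; a singleton needs no proof. Let $s'$ be the largest point of the set in $[s,(s+t)/2]$. Fix $u=u_h$ and $z\in[s,s']$. Convexity gives $u(z)\le\max\{u(s),u(s')\}\le u(s')+\delta$. Since $z\le s'<t$ and $s'-z\le t-s'$, it also gives
$$u(s')-u(z)\le\frac{s'-z}{t-s'}\,\big(u(t)-u(s')\big)\le\delta.$$
So $[s,s']$ has oscillation at most $2\delta$. The points in the right half of $[s,t]$ are covered symmetrically. □

*Proof of Theorem 1.* Fix a budget. We first show that there is a pure profile at which each player $i$ has
$$\text{regret}\le12\Delta_iR_i,\tag{2}$$
where $R_i$ is defined with $q=4$ in case (a) and with $q=m$ in case (b).

To each label $h$ of player $i$ we attach an action $\pi_i(h)\in A_i$ and a nonempty set $Y_{i,h}$ of action profiles of $N(i)$. The sets $Y_{i,h}$ will cover all such profiles. We let $r_{i,h}(x)$ be the Hamming distance from $(\pi_j(x_j))_{j\in N(i)}$ to $Y_{i,h}$. This defines a label system.

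In case (b), the labels are the actions that are a best response to some profile. We take $\pi_i(h)=h$, and let $Y_{i,h}$ be the set of profiles to which $h$ is a best response. There are at most $m$ labels, so Theorem 4 applies. At the resulting profile, player $i$ best responds to a profile within distance $R_i$, so its regret is at most $2\Delta_iR_i$.

In case (a), a player with $\Delta_i=0$ has a dominant action and gets a single label for it. For any other player $i$, we measure oscillation with the functions $u_i(a_i,\cdot)$, $a_i\in A_i$. Going from left to right, cut the interval spanned by $f_i$ into consecutive closed *cells* of oscillation exactly $5\Delta_iR_i$, except that the last may have less. By uniform continuity there are finitely many cells. The labels are the cells $h$ for which $Y_{i,h}\triangleq f_i^{-1}(h)$ is nonempty, and $\pi_i(h)$ is a best response at a fixed point $s_h\in h$.

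Consider the profiles at distance less than $R_i$ from a given profile. Their aggregates form a set of oscillation at most $2\Delta_iR_i$. By Lemma 5, it is covered by two intervals of oscillation at most $4\Delta_iR_i$. Each of these meets at most two cells, since otherwise it would contain a cell other than the last. So Theorem 4 applies with $q=4$.

Let $x$ be the resulting point and $a_j=\pi_j(x_j)$. The aggregate $f_i(a_{N(i)})$ is within $\omega$-distance $\Delta_iR_i$ of the cell $x_i$, hence within $6\Delta_iR_i$ of $s_{x_i}$. This proves (2).

We now apply (2) twice. First, $b_i=\alpha$ and $\kappa=D/\alpha$ form a budget. This gives regret $O(\Delta\sqrt\alpha\ln(2qD/\alpha))$.

Second, take the partition that defines $\alpha$. In the payoff of each player $i$, freeze the argument $a_j$ at an arbitrary action whenever $(j,i)\in E^{\rm in}$. Payoffs change by at most $\alpha\Delta$, so regrets change by at most $2\alpha\Delta$. The new game is of the same type, has Lipschitz constant at most $\Delta$, and is played on the arcs $E^{\rm out}$. For these arcs, $b_i=\alpha$ and $\kappa=1$ form a budget. This gives regret $2\alpha\Delta+O(\Delta\sqrt\alpha\ln(2q))$ in the original game.

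The better of the two bounds yields (a) for $q=4$ and (b) for $q=m$. □

*Proof of Corollary 3.* Apply (2) in case (b), with $E^{\rm in}=E$, $b_i=d_i$, $q=2$ and $\Delta_i\le1/d_i$. □

### 5.2 Lower bounds

*Proof of Theorem 2.* (a) If $\alpha<10^5$, play matching pennies with payoffs $\pm1$ on a single edge. Some player always has regret 2, which suffices.

Assume $\alpha\ge10^5$. Then $G$ has a subgraph of minimum degree at least $\alpha$. Otherwise we could delete the vertices one by one, charging fewer than $\alpha$ edges to each, which contradicts the definition of $\alpha$. A maximum cut of this subgraph is a bipartite graph of minimum degree at least $\alpha/2$. Call its sides $V_1$ and $V_2$, with $|V_1|\ge|V_2|$.

Keep each edge of the bipartite graph independently with probability $1/2$. Let the actions be $\pm1$, and let $f_i$ be the sum of the actions of the neighbors of $i$ along kept edges. The payoff is $a_if_i$ on $V_1$, $-a_if_i$ on $V_2$, and zero elsewhere. The payoffs sum to zero, and the best payoff available to $i\in V_1\cup V_2$ is $|f_i|$. So the regrets sum to $\sum_{i\in V_1\cup V_2}|f_i|$.

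Fix the actions on $V_2$. The variables $f_i$, $i\in V_1$, are independent shifted binomials, with point probabilities at most $\sqrt{2/\alpha}$. Hence
$$P\big(|f_i|<\sqrt\alpha/400\big)\le(\sqrt\alpha/200+1)\sqrt{2/\alpha}\le1/64.$$
This event occurs for at least half of $V_1$ with probability at most $2^{|V_1|}8^{-|V_1|}$. Take a union bound over the $2^{|V_2|}$ choices of actions. With probability at least $1-2^{-|V_1|}$, the regrets sum to at least $|V_1|\sqrt\alpha/800$ at every profile. At most $2|V_1|$ players contribute, which proves (a).

(b) Charging every edge to the larger side gives $\alpha\le k$, and $k\ell\le\alpha(k+\ell)$ gives $\alpha\ge k/2$.

We use the standard lower bound on binomial tails: for an absolute $c_1\in(0,1)$, a sum of $k$ independent uniform signs is at least $t$ with probability at least $c_1e^{-t^2/(c_1k)}$, for all $0\le t\le k$. If $\ell/k<(8/c_1)^2$, the claim follows from (a). Otherwise put
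$$t=\min\Big\{k,\sqrt{\tfrac12c_1k\ln(\ell/k)}\Big\},$$
and draw $z_1,\dots,z_\ell\in\{\pm1\}^k$ independently and uniformly. For fixed $x\in\{\pm1\}^k$, the number of $i$ with $\langle z_i,x\rangle\ge t$ has mean at least $c_1\sqrt{k\ell}\ge8k$. By Chernoff's bound, it is less than $k$ with probability at most $e^{-3k}<2^{-k}$. So we can fix the $z_i$ such that every $x$ has at least $k$ such indices.

Hub $j\in[k]$ plays $x_j\in\{\pm1\}$ and receives $-x_j\sum_iz_{ij}y_i$. Observer $i\in[\ell]$ plays $y_i\in\{0,1\}$ and receives $y_i(\langle z_i,x\rangle-t/2)$.

Suppose all regrets are at most $t/4$. Then $y_i=1$ whenever $\langle z_i,x\rangle\ge t$, and $\langle z_i,x\rangle>0$ whenever $y_i=1$. Each hub can obtain a non-negative payoff, so the regrets of the hubs sum to at least $\sum_iy_i\langle z_i,x\rangle\ge kt$. This is a contradiction. □

For $G=K_{k,k}$, we may run the construction in (a) on $G$ itself. As $k\to\infty$, the kept graph is with high probability connected, with all degrees at least $k/3$. We obtain a game in the model of [4], with the sum aggregator and $\Delta=m=2$, in which every pure profile has regret $\Omega(\sqrt n)$. This contradicts the bound $10\Delta\sqrt{\ln(8mn)}$. Dividing each payoff by the player's degree gives a game as in Corollary 3, with $\kappa\le3$ and regret $\Omega(1/\sqrt k)$.

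### 5.3 Fixed points of label systems

We need one classical result.

**Theorem (Bott; Atiyah, Bott and Shapiro [10]).** For odd $n\ge3$, there are Hermitian matrices $\gamma_1,\dots,\gamma_n$ of size $2^{(n-1)/2}$ with $\gamma_i^2=I$ and $\gamma_i\gamma_j=-\gamma_j\gamma_i$ for $i\ne j$. The positive eigenspaces of $\sum_iw_i\gamma_i$, for $w$ in the unit sphere $\mathbb S^{n-1}$, form a complex vector bundle whose reduced class generates $\widetilde K(\mathbb S^{n-1})\cong\mathbb Z$. In particular, its direct sum with a trivial bundle is never trivial.

We also use an elementary commutator estimate.

**Lemma 6.** Let $\rho$ be a diagonal matrix with integer entries. Let $T$ have no entries between basis vectors whose $\rho$-values differ by more than $s$. If $|\varphi(k')-\varphi(k)|\le\varphi^*(k)$ whenever $|k'-k|\le s$, then for every vector $v$,
$$\|[T,\varphi(\rho)]v\|\le2s\,\|T\|\,\|\varphi^*(\rho)v\|.$$

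*Proof.* Let $\Pi_k$ project onto $\{\rho=k\}$. Then
$$[T,\varphi(\rho)]v=\sum_{0<|t|\le s}\ \sum_k\big(\varphi(k)-\varphi(k+t)\big)\Pi_{k+t}T\Pi_kv.\tag{3}$$
For each $t$, the inner sum has orthogonal terms, so its norm is at most $\|T\|\|\varphi^*(\rho)v\|$. □

*Proof of Theorem 4.* Set $c=10^{-8}$, $C_0=5/c$ and $\beta_i=c/\sqrt{b_i}$.

By adding isolated players with one label, we may assume that $n\ge3$ is odd. We also add a dummy label $\star$ to each $X_i$. We set $r_{i,\star}\equiv R_i$, and let the functions of the other players treat $\star$ as a copy of some fixed original label. The hypotheses are preserved, and a point satisfying the conclusion cannot use $\star$.

The proof has six steps. The first two concern a single player $i$, whose index we mostly omit. Define
$$k_0=3+\Big\lceil\frac{\ln(2\sqrt q)}\beta\Big\rceil,\qquad k_1=k_0+\Big\lceil\frac{\ln(1+\sqrt\kappa)}\beta\Big\rceil,\qquad k_2=k_1+\Big\lceil\frac1\beta\Big\rceil.$$
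Then $k_2\le(2\ln(2q\kappa)+2)/\beta\le5\ln(2q\kappa)/\beta\le R_i$.

**Step 1: a smoothed response.** For $k\in\mathbb Z$, let $\chi(k)=\max\{e^{-\beta k}-q^{-1/2},0\}$ and
$$\chi^*(k)=\begin{cases}3\beta\,(\chi(k)+q^{-1/2})&\text{if }k<2+(\ln q)/(2\beta),\\0&\text{otherwise.}\end{cases}$$
Since $e^{2\beta}-1\le3\beta$, we have $|\chi(k')-\chi(k)|\le\chi^*(k)$ whenever $|k'-k|\le2$.

Let $\lambda(x)$ be the least integer with $\sum_h\chi(r_h(x)-\lambda)^2\ge1$. Define $\psi(x)\in\mathbb R^{X_i}$ by
$$\psi_h(x)=\chi\big(r_h(x)-\lambda(x)\big).$$
Since $\chi$ is monotone, $\lambda$ changes by at most 1 when one coordinate of $x$ changes. So each $r_h-\lambda$ changes by at most 2.

Some $r_h(x)$ is zero, so $\lambda\le\lceil(\ln2)/\beta\rceil$. Consequently both $\psi_h$ and $\chi^*(r_h-\lambda)$ vanish unless $r_h<k_0$, which holds for at most $q$ labels. The vector $(\chi^*(r_h-\lambda))_h$ therefore has norm at most $3\beta(\|\psi\|+1)$. Comparing $\lambda$ with $\lambda-1$ gives $\|\psi\|\le1+3\beta(\|\psi\|+1)$. Hence, at every $x$,
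$$1\le\|\psi\|^2\le1.01,\qquad\sum_h\chi^*(r_h-\lambda)^2\le(7\beta)^2.\tag{4}$$

For $\theta\in[0,\pi/2]$, put $\psi^\theta=(\cos\theta)\mathbf e_\star+(\sin\theta)\psi$, where $\mathbf e_h$ denotes a standard basis vector. As $\psi_\star=0$, we also have $1\le\|\psi^\theta\|^2\le1.01$.

**Step 2: a penalty.** For $w\in\mathbb S^{n-1}$, define $g_i>0$ by
$$g_i^2=\frac1n+\frac1{b_i}\sum_{j:(j,i)\in E^{\rm out}}w_j^2+\frac1{\kappa b_i}\sum_{j\in N(i)}w_j^2.\tag{5}$$
By (1), $\sum_ig_i^2\le3$. The penalty first grows exponentially and then blows up:
$$\mu(k)=\begin{cases}0&k\le k_0,\\ g_i\,(e^{\beta(k-k_0)}-1)&k_0<k\le k_1,\\ \mu(k_1)\,(k_2-k_1)/(k_2-k)&k_1<k<k_2,\\ \infty&k\ge k_2.\end{cases}$$
For a finite cap $\tau\ge0$, let $\mu_\tau=\min\{\mu,\tau\}$. This function is non-decreasing, and
$$\mu_\tau(k+1)-\mu_\tau(k)\le2\beta\,(\mu_\tau(k)+g_i)\qquad\text{for }k<k_1,\tag{6}$$
$$\mu_\tau(k+1)-\mu_\tau(k)\le\frac{\beta}{g_i\sqrt\kappa}\,\mu_\tau(k)\,\mu_\tau(k+1)\qquad\text{for }k\ge k_1.\tag{7}$$
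Inequality (6) follows from $e^\beta-1\le2\beta$. For (7), note that $\mu(k_1)\ge g_i\sqrt\kappa$. So from $k_1$ onward, $1/\mu$ decreases by at most $\beta/(g_i\sqrt\kappa)$ per step. The same then holds for $1/\mu_\tau=\max\{1/\mu,1/\tau\}$. The case $\tau=0$ is trivial.

**Step 3: the matrices.** We give each player an active label $x_i$ and an idle label $y_i$, and work on
$$\mathcal H=\mathbb C^{2^{(n-1)/2}}\otimes\bigotimes_{i=1}^n\big(\mathbb C^{X_i}\otimes\mathbb C^{X_i}\big).$$
The $\gamma_i$ act on the first factor. On the remaining factors, whose basis is indexed by the pairs $(x,y)$, we define three Hermitian operators:

- $S_i$ exchanges $x_i$ and $y_i$;
- $Q_i$ acts on the coordinate $y_i$ by the matrix $\psi_i^\theta(x)\psi_i^\theta(x)^\top$;
- $M_i$ is the diagonal operator $\mu_\tau(\rho_i)$, where $\rho_i(x)=r_{i,x_i}(x)$ and $\mu$ is the penalty of player $i$.

Put
$$B_i=w_i+6|w_i|\,(2-S_i-Q_i)+M_i,\qquad F_{\theta,\tau}(w)=\sum_i\gamma_iB_i.$$
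These matrices are Hermitian and continuous in $(w,\theta,\tau)$. We call $(\theta,\tau)$ *admissible* if $\tau=0$ or $\theta=\pi/2$.

Steps 4 and 5 show that $F=F_{\theta,\tau}(w)$ is invertible for all admissible parameters and all $w\in\mathbb S^{n-1}$. Fix a unit vector $v\in\mathcal H$, and write
$$\mathcal E=1+\sum_i\|M_iv\|^2,\qquad e_i=|w_i|+g_i+\|M_iv\|.$$
Then $\sum_ie_i^2\le12\,\mathcal E$.

**Step 4: each $B_i$ has a gap.** The operator $B_i$ changes only $(x_i,y_i)$, and $\psi_i^\theta$ does not depend on these two coordinates. Fix all other coordinates, and let $p=\psi_i^\theta/\|\psi_i^\theta\|$.

Consider $H=2-S_i-I\otimes pp^\top$. It annihilates $p\otimes p$, and is at least 1 on the invariant subspace $p^\perp\otimes p^\perp$. For each unit vector $z\perp p$, it acts on the span of $z\otimes p$ and $p\otimes z$ by
$$\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$
Hence $H\ge(3-\sqrt5)/2>0.38$ on $(p\otimes p)^\perp$.

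The operator $M_i$ is positive semidefinite. It annihilates $p\otimes p$, because either $\tau=0$ or $p$ is supported on labels with $r_{i,h}<k_0$. By (4), $p\otimes p$ is therefore an eigenvector of $B_i$, with eigenvalue within $0.06|w_i|$ of $w_i$. On its orthogonal complement, $B_i\ge(6\cdot0.37-1)|w_i|\ge|w_i|$. Thus $\|B_iv\|\ge0.9|w_i|$.

Moreover $\|B_i-M_i\|\le19|w_i|$, so $\|M_iv\|\le23\|B_iv\|$. Summing over the players, we get
$$\sum_i\|B_iv\|^2\ge\mathcal E/600.\tag{8}$$

**Step 5: the interactions are small.** Write $B_i=\Phi_i-6|w_i|S_i$. The $S_i$ commute with each other. So do the $\Phi_i$, because $\Phi_i$ changes only $y_i$, by a matrix that depends only on $x$. Also $[S_j,\Phi_i]=0$ unless $j=i$ or $j\in N(i)$.

For $J\subseteq[n]$, put $T_J=\sum_{j\in J}|w_j|\gamma_jS_j$. The $\gamma_jS_j$ are anticommuting Hermitian involutions, so $\|T_J\|^2=\sum_{j\in J}w_j^2$. Expanding the square gives
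$$F^2=\sum_iB_i^2+\sum_{i<j}\gamma_i\gamma_j[B_i,B_j]=\sum_iB_i^2+6\sum_i\gamma_i\,[T_{N(i)},\Phi_i].\tag{9}$$

Split the penalty into $M_i'=\mu_\tau(\min\{\rho_i,k_1\})$ and $M_i''=M_i-M_i'$, and let $\Psi_i=M_i'-6|w_i|Q_i$. Then $\Phi_i$ differs from $\Psi_i+M_i''$ by a scalar. We claim that
$$\|[T,\Psi_i]v\|\le350\,\beta_i\,\|T\|\,e_i\tag{10}$$
whenever $T=T_J$ with $J\subseteq N(i)$, or $T=S_j$ with $j\in N(i)$.

Such a $T$ connects only basis vectors whose $x$-parts differ in at most one coordinate, and it does not act on $x_i$ or $y_i$. Lemma 6 with $s=1$, together with (6), gives
$$\|[T,M_i']v\|\le4\beta_i\|T\|\,(\|M_iv\|+g_i).$$
Next write $Q_i=LL^*$, where $Lz=\sum_h(\psi^\theta_{i,h}z)\otimes\mathbf e_h$ maps the space without the factor $y_i$ into $\mathcal H$. Apply Lemma 6 with $s=2$ to each $\chi(r_{i,h}-\lambda_i)$, and sum the squares over $h$ using (4). This gives $\|TL-LT\|\le28\beta_i\|T\|$. Since $T$ is Hermitian,
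$$\|[T,Q_i]\|\le2\|L\|\,\|TL-LT\|\le57\beta_i\|T\|.$$
The two estimates prove (10).

We now divide the last sum in (9) into three parts, and bound the quadratic form of each at $v$.

*(i) The terms $\Psi_i$ along $E^{\rm out}$.* Let $J_i=\{j:(j,i)\in E^{\rm out}\}$. By (5), $\beta_i\|T_{J_i}\|\le cg_i\le ce_i$. So (10) gives
$$\Big|\sum_i\langle v,\gamma_i[T_{J_i},\Psi_i]v\rangle\Big|\le350c\sum_ie_i^2\le4200\,c\,\mathcal E.$$

*(ii) The terms $\Psi_i$ along $E^{\rm in}$.* Here we group the arcs by their tails. Put
$$Z_{ij}=S_j\Psi_iS_j-\Psi_i,\qquad Z_j=\sum_{i:(j,i)\in E^{\rm in}}\gamma_iZ_{ij}.$$
These operators are Hermitian, and the part in question equals $\sum_j|w_j|Z_j\gamma_jS_j$.

The operator $Z_{ij}$ changes only $y_i$, by a matrix that depends only on $(x,y_j)$. So for fixed $j$, the $Z_{ij}$ commute, and $\|Z_jv\|^2=\sum_i\|Z_{ij}v\|^2$. By (10),
$$\|Z_{ij}v\|=\|S_jZ_{ij}v\|=\|[S_j,\Psi_i]v\|\le350\beta_ie_i.$$
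Each $i$ occurs for at most $b_i$ tails $j$. The Cauchy–Schwarz inequality therefore gives
$$\Big|\sum_j|w_j|\langle Z_jv,\gamma_jS_jv\rangle\Big|\le\Big(\sum_j\|Z_jv\|^2\Big)^{1/2}\le350\Big(\sum_ib_i\beta_i^2e_i^2\Big)^{1/2}\le4200\,c\,\mathcal E.$$

*(iii) The terms $M_i''$.* By (5), $\|T_{N(i)}\|\le g_i\sqrt{\kappa b_i}$. Let $v_k$ be the component of $v$ on $\{\rho_i=k\}$, a subspace that $\gamma_i$ preserves. Using (3) and then (7),
$$\begin{aligned}\big|\langle v,\gamma_i[T_{N(i)},M_i'']v\rangle\big|&\le2g_i\sqrt{\kappa b_i}\sum_{k\ge k_1}\big(\mu_\tau(k+1)-\mu_\tau(k)\big)\|v_k\|\|v_{k+1}\|\\&\le2c\sum_k\mu_\tau(k)\|v_k\|\cdot\mu_\tau(k+1)\|v_{k+1}\|\\&\le2c\,\|M_iv\|^2.\end{aligned}$$
These terms sum to at most $2c\,\mathcal E$.

Combining (8), (9) and the three bounds, we obtain
$$\|Fv\|^2\ge\Big(\frac1{600}-6\cdot8402\,c\Big)\mathcal E>0.$$
So $F$ is invertible.

**Step 6: the topological obstruction.** A continuous family of invertible Hermitian matrices over $\mathbb S^{n-1}$ defines a bundle of positive spectral subspaces, and homotopic families define isomorphic bundles. The admissible parameters form a path-connected set, so all the admissible families $F_{\theta,\tau}$ define the same bundle up to isomorphism. We compute it at the two ends.

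At $\theta=\tau=0$, the operator $2-S_i-Q_i$ acts on $(x_i,y_i)$ alone and does not depend on $w$. By Step 4, it has a simple eigenvalue 0, and its other eigenvalues exceed $0.38$. In a joint eigenbasis, $F_{0,0}$ is the direct sum of the families
$$\sum_i\big(w_i+6\eta_i|w_i|\big)\gamma_i,$$
where each $\eta_i$ runs over these eigenvalues with multiplicity. Exactly one summand has $\eta=0$, and it gives the Bott bundle.

In any other summand, the coefficient vector never vanishes on the sphere, and its $i$-th coordinate is non-negative for any $i$ with $\eta_i>0$. The straight-line homotopy to the $i$-th unit vector therefore avoids zero, and the summand gives a trivial bundle. By the theorem quoted above, the bundle of $F_{0,0}$ is nontrivial.

Now suppose that the conclusion of Theorem 4 fails, and take $\theta=\pi/2$ and $\tau=20n$. For every $x$, some player has $\rho_i(x)\ge R_i\ge k_2$, and hence $M_i=\tau$ at $x$. It follows that
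$$\Big(\sum_i\gamma_iM_i\Big)^2=\sum_iM_i^2\ge\tau^2,\qquad\Big\|F_{\pi/2,\tau}-\sum_i\gamma_iM_i\Big\|\le19n<\tau.$$
So the straight-line homotopy from $F_{\pi/2,\tau}$ to $\sum_i\gamma_iM_i$ stays invertible. The further homotopy $\sum_i\gamma_i((1-t)M_i+t)$, $t\in[0,1]$, also stays invertible, since its square is $\sum_i((1-t)M_i+t)^2>0$. It ends at a family that does not depend on $w$. The bundle is therefore trivial, which is a contradiction. □
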